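# Sparse Recovery beyond Pre-Gaussian Random Matrices: Matching Bounds for Every Symmetric Law with 2+ε Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the entries of an $m\times N$ matrix be independent copies of a nonzero symmetric random variable $\xi$, and let $0<q\le 1$. If $\xi$ has a finite moment of some order larger than two, we determine how many rows $\ell_q$-minimization needs to recover all $s$-sparse vectors, for all $2\le s\le N$, up to factors depending only on $\xi$ and $q$. Without any moment assumption, we show that the order $s\ln(eN/s)$ suffices for all $s$ and $N$ exactly when $\mathbf E\exp(c|\xi|^q)<\infty$ for some $c>0$. The Gaussian order $s+qs\ln(eN/s)$ suffices uniformly in $s$, $N$ and $q\in(0,1]$ exactly when $\xi$ is pre-Gaussian and has a Hölder continuous distribution function.

## 1 Introduction

A standard way to reconstruct a sparse vector $\mathbf x\in\mathbb R^N$ from measurements $A\mathbf x\in\mathbb R^m$ is to fix $0<q\le1$ and to solve

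$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\quad\text{subject to }A\mathbf z=A\mathbf x.\tag{P$_q$}$$

Throughout, the entries of $A$ are independent copies of a symmetric random variable $\xi$ that is not almost surely zero. We write $P_q(m,s,N)$ for the probability that every $s$-sparse vector $\mathbf x$ is the unique solution of (P$_q$).

For Gaussian entries, Chartrand and Staneva [1] showed that $m\ge C(s+qs\ln(eN/s))$ rows suffice. Foucart and Lai [3] obtained the order $s\ln(eN/s)$ for $q\le1/3$ when $\xi$ is pre-Gaussian, that is, when $\mathbf E\exp(c|\xi|)<\infty$ for some $c>0$. The published version [4] of their work reaches $q=1$. This covers every $q\le1$, because uniform recovery persists when $q$ decreases [7].

Heavier tails have since been studied for $q=1$. Suppose that $(\mathbf E|\xi|^k)^{1/k}\le Ck^a$ for $k$ up to order $\ln N$. Lecué and Mendelson [8] proved that order $s\ln(eN/s)+\ln^{4a-1}N$ rows then suffice, and Dirksen, Lecué and Rauhut [2] lowered the exponent to $2a-1$. The lower bounds in [8], and in [9] for normalized columns, concern $s\le2$ and distributions designed for the given $N$. These results do not say how many rows a given heavy-tailed distribution needs, nor how much is gained by taking $q<1$.

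We answer both questions, with no regularity assumption on the tail. Put

$$T(u):=\mathbf P(|\xi|\ge u),\qquad \psi(u):=\frac{u^q}{\ln(e/T(u))}.$$

For independent copies $\xi_1,\dots,\xi_N$ of $\xi$, define

$$W(s,N):=\mathbf E\,\frac1{1+s^{-q/2}\max_{j\le N}\psi(|\xi_j|)},\qquad m_q(s,N):=\frac{s\ln(eN/s)}{W(s,N)}.\tag1$$

**Theorem 1.1** *Let $0<q\le1$, and suppose that $\mathbf E|\xi|^p<\infty$ for some $p>2$.*

*(a) If $1\le s\le N$ and $m\ge C\,m_q(s,N)$, then $P_q(m,s,N)\ge1-\exp(-c\,m\,W(s,N))$.*

*(b) If $\epsilon>0$, $2\le s\le N$ and $m\le c_\epsilon\,m_q(s,N)$, then $P_q(m,s,N)\le\epsilon$.*

*The constants $c,C>0$ depend only on $\xi$ and $q$, and $c_\epsilon>0$ depends also on $\epsilon$.*

For regular tails, formula (1) takes the following forms (Remark 6.1).

| Tail $T(u)$ | Order of $m_q(s,N)$ |
|---|---|
| $\exp(-u^\beta)$, $\beta\ge q$ | $s\ln(eN/s)$ |
| $\exp(-u^\beta)$, $\beta<q$ | $s\ln(eN/s)+s^{1-q/2}\ln^{q/\beta}N$ |
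| $\min(1,u^{-\alpha})$, $\alpha>2$ | $s\ln(eN/s)+s^{1-q/2}N^{q/\alpha}$ |

The table suggests that only the typical largest entry of a row matters. In general this guess fails in both directions (Remark 6.2).

The next two theorems assume no moments. The first identifies all symmetric laws for which the conclusion of Foucart and Lai holds.

**Theorem 1.2** *For $0<q\le1$, the following are equivalent.*

1. *$\mathbf E\exp(c|\xi|^q)<\infty$ for some $c>0$.*
2. *There are $c,C>0$ such that $P_q(m,s,N)\ge1-e^{-cm}$ whenever $1\le s\le N$ and $m\ge Cs\ln(eN/s)$.*
3. *There is $C>0$ such that $P_q(m,1,N)\ge1/2$ whenever $m\ge C\ln(eN)$.*

Thus the pre-Gaussian laws are exactly the right class for $q=1$, and the class grows strictly as $q$ decreases. The second theorem identifies all symmetric laws for which the bound of Chartrand and Staneva holds.

**Theorem 1.3** *The following are equivalent.*

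1. *The variable $\xi$ is pre-Gaussian, and there are $C,\theta>0$ such that $\mathbf P(\xi\in I)\le C|I|^\theta$ for all intervals $I$.*
2. *There is $C>0$ such that $P_q(m,s,N)\ge1/2$ whenever $0<q\le1$, $1\le s\le N$ and $m\ge C(s+qs\ln(eN/s))$.*

The paper is organized as follows. Section 2 collects some standard tools. In Section 3, we rescale each row by a factor computed from that row. This preserves the null space and restores the exponential tail estimates on which [3] relies. Section 4 deduces Theorem 1.1(a). Section 5 proves Theorem 1.1(b) by constructing a competitor to a sparse vector. The observation that columns with a large entry obstruct recovery is due to [8]. To match (1), we also need columns with many moderately large entries, and we must treat each row at its own scale. Section 6 proves the two characterizations.

## 2 Preliminaries

When $\xi$ has finite variance, we normalize it by $\mathbf E\xi^2=1$. This changes (1) only by a constant factor. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\xi$ and $q$.

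We have $\psi(u)\le u^q$. Since $\mathbf P(T(|\xi|)\le y)\le y$ for all $y>0$, we also have

$$\mathbf E\big(e/T(|\xi|)\big)^{1/2}\le2\sqrt e.\tag2$$

**Lemma 2.1** *If $\mathbf E\xi^2=1$, there is $\kappa\in(0,1]$, depending only on $\xi$, such that $\mathbf P(|\sum_jx_j\xi_j|\ge\kappa\|\mathbf x\|_2)\ge\kappa$ for all $\mathbf x$.*

**Proof.** As in [3, Lemma 2.3], the inequalities of Khintchine and Jensen give $\mathbf E|\sum_jx_j\xi_j|\ge2^{-1/2}\mathbf E|\xi|\,\|\mathbf x\|_2$. The second moment of the sum is $\|\mathbf x\|_2^2$, so the Paley–Zygmund inequality applies. ■

By [8, Corollary 2.5], this small-ball estimate implies that a $d\times n$ matrix $B$ with $n\ge C_0d$ satisfies $BB^\top\succeq cnI$ with probability at least $1-e^{-cn}$. We use that result in the following form.

**Theorem 2.1** *Suppose that $\mathbf E\xi^2=1$. There are an integer $C_0$ and constants $c,C>0$, depending only on $\xi$, with the following property. Let $B$ be a $d\times n$ matrix of independent copies of $\xi$, with $n\ge C_0d$. With probability at least $1-e^{-cn}$, every $\mathbf y\in\mathbb R^d$ can be written as $B\mathbf z$ with $\|\mathbf z\|_2^2\le C\|\mathbf y\|_2^2/n$.*

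Finally, we recall the null space criterion [7]. All $s$-sparse vectors are recovered by (P$_q$) if $\|\mathbf v_S\|_q^q<\|\mathbf v_{\overline S}\|_q^q$ for every nonzero $\mathbf v\in\ker A$ and every set $S$ of $s$ indices.

## 3 Tail Probabilities for Weighted Rows

In this section $\mathbf E|\xi|^p<\infty$ for some $p>2$, and $t\ge s$ is an integer. We call a vector $\mathbf h$ *large* if $\|\mathbf h_S\|_2^q\ge s^{q/2}/2$ for some set $S$ of $s$ indices. We call a vector $\mathbf u$ *flat* if it is $t$-sparse and $\|\mathbf u\|_\infty\le1$. To a row $\mathbf a$ of $A$ we attach the weight

$$\omega:=\Big(1+t^{-q/2}\max_{j\le N}\psi(|a_j|)\Big)^{-1},\qquad\text{so that}\quad\mathbf E\omega=W(t,N).$$

**Lemma 3.1** *There are constants $c,C,\lambda>0$, independent of $s,t,N$, such that for all large $\mathbf h$ and all flat $\mathbf u$,*

$$\mathbf E\Big[\omega\min\Big(1,\frac{|\langle\mathbf a,\mathbf h\rangle|^q}{s^{q/2}}\Big)\Big]\ge c\,\mathbf E\omega,\qquad \mathbf E\exp\Big(\lambda\omega\frac{|\langle\mathbf a,\mathbf u\rangle|^q}{t^{q/2}}\Big)\le1+C\,\mathbf E\omega.$$

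**Proof.** For an index set $S$, let $\omega_S$ be the weight computed from the entries in $S$ only, with $\omega_\emptyset=1$. Then $\omega=\min(\omega_S,\omega_{\overline S})\ge\omega_S\omega_{\overline S}$, and the two factors are independent. If $|S|\le t$, then $\mathbf E\max_{j\in S}|a_j|^q\le t^{q/2}$. Together with Jensen's inequality, this gives

$$\mathbf E\omega_S^{-1}\le2,\qquad\mathbf E\omega\le\mathbf E\omega_{\overline S}\le2\,\mathbf E\omega.\tag3$$

For the first estimate, let $S$ be as in the definition of a large vector. By Lemma 2.1 and (3), the event

$$\{\omega_S\ge\kappa/4,\ |\langle\mathbf a_S,\mathbf h_S\rangle|\ge\kappa\|\mathbf h_S\|_2\}$$

has probability at least $\kappa/2$. It is invariant under $\mathbf a_S\mapsto-\mathbf a_S$. Hence, given $\mathbf a_{\overline S}$, with probability at least $\kappa/4$ it occurs and $|\langle\mathbf a,\mathbf h\rangle|\ge|\langle\mathbf a_S,\mathbf h_S\rangle|$. The first expectation is therefore at least $(\kappa^3/32)\mathbf E\omega_{\overline S}$.

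For the second estimate, let $S$ be the support of $\mathbf u$, and put $X:=t^{-q/2}|\langle\mathbf a,\mathbf u\rangle|^q$. Define

$$V:=\frac1{\sqrt t}\Big|\sum_{j\in S}u_ja_j\mathbf 1_{\{|a_j|\le\sqrt t\}}\Big|,\qquad V':=\sum_{j\in S}\ln\frac e{T(|a_j|)}\,\mathbf 1_{\{|a_j|>\sqrt t\}}.$$

Subadditivity of $x\mapsto x^q$ gives $X\le V^q+t^{-q/2}\max_{j\in S}\psi(|a_j|)\,V'$. Consequently,

$$\omega_SX\le1+V+V'.$$

After division by $\sqrt t$, the summands in $V$ are independent, symmetric and bounded by one, with total variance at most one. Thus $\mathbf Ee^V\le2e$. Set $\lambda':=1/2-1/p$. Hölder's inequality and (2) yield

$$\mathbf Ee^{\lambda'V'}\le\Big(1+(2\sqrt e)^{2\lambda'}\,\mathbf P(|\xi|>\sqrt t)^{2/p}\Big)^t\le(1+C/t)^t\le e^C.$$

With $\lambda:=\lambda'/4$, the Cauchy–Schwarz inequality gives $\mathbf Ee^{2\lambda\omega_SX}\le C$. Moreover, $\mathbf EX^2\le1$. Using $e^x-1\le xe^x$, independence and (3), we conclude that

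$$\mathbf Ee^{\lambda\omega X}-1\le\lambda\,\mathbf E\omega_{\overline S}\ \mathbf E\big[Xe^{\lambda\omega_SX}\big]\le C\,\mathbf E\omega.\qquad■$$

**Corollary 3.1** *Let $B$ be obtained from $A$ by multiplying each row by the power $1/q$ of its weight, and put $\mu:=mW(t,N)$. There are $\alpha_0,\beta_0,c>0$, independent of $m,s,t,N$, such that for each large $\mathbf h$ and each flat $\mathbf u$,*

$$\mathbf P\big(\|B\mathbf h\|_q^q<\alpha_0\mu s^{q/2}\big)\le e^{-c\mu},\qquad\mathbf P\big(\|B\mathbf u\|_q^q>\beta_0\mu t^{q/2}\big)\le e^{-\mu}.$$

**Proof.** The first bound follows from Lemma 3.1 and Chernoff's inequality for independent variables in $[0,1]$. For the second, apply Markov's inequality to $\mathbf E\exp(\lambda t^{-q/2}\|B\mathbf u\|_q^q)\le e^{C\mu}$. ■

## 4 Sparse Recovery

The following variant of [3, Theorem 5.1] needs an upper estimate only on flat vectors. We keep track of $q$ for later use.

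**Theorem 4.1** *Let $K\ge2$ be an integer and let $t=Ks$. There are a set $\mathcal H$ of large vectors and a set $\mathcal U$ of flat vectors with*

$$\ln(|\mathcal H|+|\mathcal U|)\le CKs\big(1/q+\ln(eN/s)\big),\tag4$$

*where $C$ is absolute, such that the following holds. Suppose that $\|B\mathbf h\|_q^q\ge\alpha s^{q/2}$ on $\mathcal H$, that $\|B\mathbf u\|_q^q\le\beta t^{q/2}$ on $\mathcal U$, and that $6\beta<\alpha\sqrt K$. Then $B$ satisfies the null space criterion of order $s$.*

**Proof.** Let $\mathcal H$ consist of the large vectors $\mathbf h\in K^{-1/q}\mathbb Z^N$ with $\|\mathbf h\|_q^q\le2s$. Let $\mathcal U$ consist of the flat vectors in $2^{-1/q}\mathbb Z^N$. Then $|\mathcal U|\le(eN/s)^t(3\cdot2^{1/q})^t$.

For $\mathbf h\in\mathcal H$, the integer vector $\mathbf k=K^{1/q}\mathbf h$ is $2t$-sparse and satisfies $\sum_j\ln(1+|k_j|)\le q^{-1}\sum_j|k_j|^q\le2t/q$. Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$, at most $e^{4t/q}3^{2t}$ such vectors are supported in a given set of $\min(2t,N)$ indices. There are at most $(eN/s)^{2t}$ such sets, so (4) holds.

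Let $\beta^*$ be the maximum of $\|B\mathbf u\|_q^q$ over all flat vectors. Rounding toward zero onto $\mathcal U$ gives $\beta^*\le\beta t^{q/2}+\beta^*/2$, that is, $\beta^*\le2\beta t^{q/2}$.

Suppose now that the criterion fails for $\mathbf v$ and $S$. We normalize so that $\|\mathbf v_S\|_q^q=s$, whence $\|\mathbf v\|_q^q\le2s$. Round $\mathbf v$ toward zero to a vector $\mathbf h\in K^{-1/q}\mathbb Z^N$. Then $\|\mathbf h_S\|_q^q\ge s-s/K\ge s/2$, so $\mathbf h\in\mathcal H$ by Hölder's inequality. Split $\mathbf v-\mathbf h$ into blocks $\mathbf u_1,\mathbf u_2,\dots$ of at most $t$ entries, taken in order of decreasing modulus. We have

$$\sum_k\|\mathbf u_k\|_\infty^q\le\frac1K+\frac{\|\mathbf v-\mathbf h\|_q^q}t\le\frac3K.$$

Since $B\mathbf v=0$, it follows that

$$\alpha s^{q/2}\le\|B\mathbf h\|_q^q\le\frac{3\beta^*}K\le\frac{6\beta s^{q/2}}{\sqrt K},$$

which is a contradiction. ■

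**Proof of Theorem 1.1(a).** Fix $K\ge2$ with $6\beta_0<\alpha_0\sqrt K$. The matrix $B$ of Corollary 3.1 has the same null space as $A$. Moreover, $\mu\ge mW(s,N)\ge Cs\ln(eN/s)$. If $C$ is large enough, a union bound based on (4) shows that the hypotheses of Theorem 4.1 fail with probability at most $\exp(-cmW(s,N))$. ■

## 5 Failure of Sparse Recovery

Since $m_q(s,N)\le3m_q(\lfloor s/2\rfloor,N)$ for $s\ge2$, Theorem 1.1(b) follows from the next statement.

**Theorem 5.1** *Suppose that $\mathbf E|\xi|^p<\infty$ for some $p>2$. Consider a sequence of triples $(m,s,N)$ of positive integers with $2s\le N$ and $m/m_q(s,N)\to0$. With probability tending to one, some $2s$-sparse vector is not a solution of* (P$_q$).

Along such a sequence $N\to\infty$, and we may pass to subsequences freely. The symbols $o_P$ and $O_P$ denote smallness and boundedness in probability.

A *certificate* for a matrix $B$ is a pair $(\mathbf x,\mathbf w)$ such that $\mathbf x$ has entries in $\{0,\pm1\}$ and

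$$s\le\|\mathbf x\|_0\le2s,\qquad B\mathbf x=B\mathbf w,\qquad\|\mathbf w\|_q^q\le s/2,\qquad\|\mathbf w\|_2^2\le s.$$

A certificate shows that $\mathbf x$ is not recovered. Its Euclidean bound will later allow us to add rows. We first adapt the packing argument of [5] so as to obtain this bound.

**Lemma 5.1** *Every $d\times n$ matrix $B$ with $5^{d/q}<(n/4s)^{s/2}$ has a certificate.*

**Proof.** The functional $[\mathbf z]:=\max\{\|\mathbf z\|_q^q/s,\ (\|\mathbf z\|_2^2/s)^{q/2}\}$ is subadditive and $q$-homogeneous. So is $[\mathbf y]_B:=\min\{[\mathbf z]:B\mathbf z=\mathbf y\}$ on the range of $B$. By comparison of volumes, as in [3, Lemma 2.2], the unit ball of $[\cdot]_B$ contains at most $5^{d/q}$ points at mutual distances larger than $1/2$.

There exist at least $(n/4s)^{s/2}$ sets of $s$ indices whose pairwise intersections have fewer than $s/2$ elements [5, Lemma 2.3]. Their indicator vectors satisfy $[\mathbf 1_S]=1$. Hence two distinct sets satisfy $[B(\mathbf 1_S-\mathbf 1_{S'})]_B\le1/2$. We take $\mathbf x=\mathbf 1_S-\mathbf 1_{S'}$ and a minimizer $\mathbf w$. ■

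Jensen's inequality gives

$$1/W(s,N)\le1+s^{-q/2}\,\mathbf E\max_{j\le N}|\xi_j|^q\le1+Cs^{-q/2}N^{q/p}.$$

If $s\ge N^{2/p}$, we thus have $m=o(s\ln(eN/s))$. Theorem 5.1 then follows from Lemma 5.1 when $N/s\to\infty$. When $N/s$ is bounded, eventually $m<s$, so $\ker A$ contains a nonzero $s$-sparse vector. We may therefore assume from now on that

$$s<N^{2/p},\qquad m\le s^{1-q/2}N^{q/p}\ln N\le N^{2/p}\ln N.\tag5$$

We next exploit the values of $\xi$ that occur many times in each row. Put

$$\psi_*:=\sup\{\psi(u):T(u)\ge N^{-1/20}\},\qquad\Lambda:=(1+s^{-q/2}\psi_*)\ln N,\qquad n:=\lfloor N/\ln N\rfloor.$$

**Lemma 5.2** *If $d=o(s\Lambda)$, then a $d\times n$ matrix $B$ of independent copies of $\xi$ has a certificate with probability tending to one.*

The proof uses a random selection in the spirit of Maurey's empirical method. Its geometrically decreasing coefficients are a familiar device for $q$-convex hulls, see [6].

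**Proof.** If $s^{-q/2}\psi_*$ is bounded, then $d=o(s\ln N)$, and Lemma 5.1 applies by (5). We therefore assume that $s^{-q/2}\psi_*\to\infty$.

*Step 1: parameters.* Choose $u$ with $\theta:=T(u)\ge N^{-1/20}$ and $\psi(u)\ge\psi_*/2$. Then $u/\sqrt s\to\infty$. For some $j\ge0$, the number $\tau:=2^ju$ satisfies $\mathbf P(\tau\le|\xi|<2\tau)\ge2^{-j-1}\theta$. This probability is at most $\tau^{-2}\le4^{-j}$, so $2^j\le2/\theta$. Hence

$$\mathbf P(\tau\le|\xi|<2\tau)\ge\theta^2/4,\qquad\tau^2\le4N^{1/10}.$$

Set

$$k:=\Big\lceil\frac{\ln N}{20\ln(e/\theta)}\Big\rceil,\qquad b:=\max(2s,\lceil d/k\rceil),\qquad\eta:=\frac1{40b}.$$

We have $(\theta/e)^k\ge N^{-1/10}/e$ and $k\tau^q\ge cs^{q/2}\Lambda$. Since $\tau/\sqrt s\to\infty$, it follows that

$$d\le bk,\qquad b=o(s^{1-q/2}\tau^q),\qquad b=o(\tau^2).\tag6$$

In particular, $b\le N^{1/10}$ for large $N$. We equip $\mathbb R^d$ with the norm

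$$\|\mathbf r\|_*:=\max\big(\|\mathbf r\|_\infty,\ 2\sqrt{b/k}\,\|\mathbf r\|_2\big).$$

*Step 2: one descent step.* We claim that for large $N$, for every $\mathbf r$ with $\|\mathbf r\|_*=1$, a random column $\mathbf a$ satisfies

$$\mathbf P\big(\|\mathbf r-\eta\mathbf a/\tau\|_*\le1-\eta/2\big)\ge N^{-9/20}.\tag7$$

The numbers $\pi_i:=\min(1,2|r_i|)$ have sum at most $2\sqrt d\,\|\mathbf r\|_2\le k$. The vector $(\pi_i)$ is thus a convex combination of indicators of sets of size at most $k$. In other words, there is a random set $I$ with $|I|\le k$ and $\mathbf P(i\in I)=\pi_i$.

Given $I$, let $\tilde{\mathbf a}$ have the law of $\mathbf a$ conditioned on the event

$$\operatorname{sgn}(r_i)a_i\in[\tau,2\tau)\ \text{ for }i\in I,\qquad|a_i|<\tau\ \text{ for }i\notin I.$$

By (6), this event has probability at least

$$(\theta^2/8)^k(1-\tau^{-2})^{bk}\ge(\theta/e)^{3k}\ge e^{-3}N^{-3/10}.\tag8$$

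Put $\mathbf r':=\mathbf r-\eta\tilde{\mathbf a}/\tau$. If $|r_i|\ge1/2$, then $i\in I$ and $|r_i'|\le1-\eta$. Otherwise $|r_i'|\le1/2+2\eta\le1-\eta$.

Given $I$, the entries of $\tilde{\mathbf a}$ outside $I$ are symmetric with variance at most one. Since $\pi_i\ge|r_i|$, we obtain

$$\mathbf E\|\mathbf r'\|_2^2\le\|\mathbf r\|_2^2-2\eta\sum_i\pi_i|r_i|+\eta^2\Big(4k+\frac d{\tau^2}\Big)\le(1-2\eta)\|\mathbf r\|_2^2+5k\eta^2.$$

Thus $(4b/k)\|\mathbf r'\|_2^2$ has expectation at most $1-3\eta/2$. By Markov's inequality, it is at most $1-\eta$ with probability at least $\eta/2$, and in that case $\|\mathbf r'\|_*\le1-\eta/2$.

By (8), the law of $\tilde{\mathbf a}$ has density at most $e^3N^{3/10}$ with respect to that of $\mathbf a$. The probability in (7) is therefore at least $c\eta N^{-3/10}\ge cN^{-2/5}$, which proves the claim.

*Step 3: iteration.* Let $J:=\lceil b\ln^2N\rceil$. The matrix $B$ contains $s+J+1$ disjoint batches of $\lceil\sqrt N\rceil$ columns.

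A column has all its entries bounded by $\sqrt b$ with probability at least $(1-1/b)^{bk}\ge e^{-2k}\ge e^{-2}N^{-1/5}$. With probability tending to one, each of the first $s$ batches contains such a column. Take the first one in each batch, let $\mathbf x$ be the indicator of these $s$ columns, and put $\mathbf r_0:=B\mathbf x$. Then $\|\mathbf r_0\|_\infty\le s\sqrt b\le b\sqrt s$ and $\mathbf E\|\mathbf r_0\|_2^2\le bks$. Hence $\|\mathbf r_0\|_*=O_P(b\sqrt s)$.

For $j=1,\dots,J$, set $w_j:=\eta\|\mathbf r_{j-1}\|_*/\tau$. Select from a new batch a column $\mathbf a_j$ such that $\mathbf r_j:=\mathbf r_{j-1}-w_j\mathbf a_j$ satisfies $\|\mathbf r_j\|_*\le(1-\eta/2)\|\mathbf r_{j-1}\|_*$. By (7), all these selections succeed with probability at least $1-J\exp(-N^{1/20})$. Summing geometric series and using (6), we get

$$\sum_jw_j^q=O_P(bs^{q/2}\tau^{-q})=o_P(s),\qquad\sum_jw_j^2=O_P(bs\tau^{-2})=o_P(s).$$

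Finally, $\|\mathbf r_J\|_*\le\|\mathbf r_0\|_*\exp(-(\ln N)^2/80)$, which is smaller in probability than every negative power of $N$. Since $C_0d\le\sqrt N$ for large $N$, Theorem 2.1 represents $\mathbf r_J$ exactly using the last batch. The coefficients have negligible $\ell_2$-norm and $\ell_q$-quasinorm. Together with the $w_j$, they form the required vector $\mathbf w$. ■

It remains to treat the rows containing a rare large entry. We add them in increasing order of the size of that entry.

**Proof of Theorem 5.1.** *Step 1: conditioning.* Split the columns into sets $\mathcal C_0,\mathcal C_1,\mathcal C_2$ of sizes $n$, $n$ and $N':=N-2n$. Let $j(i)\in\mathcal C_2$ be the position of the entry of row $i$ with largest modulus within $\mathcal C_2$. Ties are broken by independent uniform labels attached to the entries. We call $a_{i,j(i)}$ the *pivot* of row $i$, and we set

$$M_i:=|a_{i,j(i)}|,\qquad Y_i:=(M_i/\sqrt s)^q.$$

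Let $\mathcal G$ be the $\sigma$-field generated by the pivots, their positions and their labels. Given $\mathcal G$, all other entries are independent and symmetric. Their variances are at most one, because they are conditioned only to lie below a pivot. The entries in $\mathcal C_0\cup\mathcal C_1$ are independent of $\mathcal G$.

The positions $j(i)$ are independent, uniform, and independent of $\mathbf M:=(M_i)$. Let $O$ be the set of rows that share their pivot column with another row. Then

$$\mathbf P(i\in O\mid\mathbf M)\le m/N'.\tag9$$

*Step 2: the scales.* Let $M$ be the largest modulus in a full row $\mathbf a$. Each entry satisfies $\psi(|a_j|)\le\psi_*$ or $\psi(|a_j|)\le20M^q/\ln N$. Therefore

$$\mathbf E\big(\Lambda+(M/\sqrt s)^q\big)^{-1}\le20\,W(s,N)/\ln N.$$

Since $N'/N\ge1-2/\ln N$, we also have, for every $y$,

$$\mathbf P(M_1\le y)=\mathbf P(M\le y)^{N'/N}\le e^2\big(\mathbf P(M\le y)+1/N\big).$$

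Integrating this inequality, and using (5) and $m=o(m_q(s,N))$, we obtain

$$\frac ms\,\mathbf E\frac1{\Lambda+Y_1}\le\frac{20e^2\,mW(s,N)}{s\ln N}+\frac{e^2m}{sN\Lambda}\longrightarrow0.\tag{10}$$

Put $\ell_*:=\lceil\log_2N\rceil$ and $\Lambda_\ell:=2^\ell\Lambda$. Let $I_\ell:=\{i:Y_i\le\Lambda_\ell\}$ for $0\le\ell<\ell_*$, and let $I_{\ell_*}$ contain all rows. Set $d_\ell:=|I_\ell|+\lceil\sqrt{\ln N}\rceil$. For $y\ge0$ we have $\sum_{\ell:\Lambda_\ell\ge y}\Lambda_\ell^{-1}\le4/(\Lambda+y)$. Hence (10), $m\le N$ and $\Lambda\ge\ln N$ imply

$$\mathbf E\sum_{\ell=0}^{\ell_*}\frac{d_\ell}{\Lambda_\ell}=o(s).\tag{11}$$

In particular $|I_0|=o_P(s\Lambda)$. By Lemma 5.2, with probability tending to one, the submatrix with rows $I_0$ and columns $\mathcal C_0$ has a certificate $(\mathbf x,\mathbf w)$. The vector $\mathbf v_0:=\mathbf x-\mathbf w$ is annihilated by the rows in $I_0$ and satisfies $\|\mathbf v_0\|_2^2\le6s$.

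By (5), we can assign to each $\ell\ge1$ its own group of $C_0d_\ell$ columns in $\mathcal C_1$. The conclusion of Theorem 2.1 holds for all these groups, each with its rows $I_\ell$, with probability at least $1-\ell_*e^{-c\sqrt{\ln N}}$. This tends to one.

*Step 3: adding one scale.* Suppose that $\mathbf v_{\ell-1}$ is annihilated by the rows in $I_{\ell-1}$. Let $J_\ell:=I_\ell\setminus I_{\ell-1}$, and let $y_i:=(A\mathbf v_{\ell-1})_i$ for $i\in J_\ell$. Define

$$\mathbf z:=\sum_{i\in J_\ell\setminus O}\frac{y_i}{a_{i,j(i)}}\,\mathbf e_{j(i)},\qquad\mathbf r:=\big(A(\mathbf v_{\ell-1}-\mathbf z)\big)_{I_\ell}.$$

Choose $\mathbf z'$ supported on the $\ell$-th group such that $(A\mathbf z')_{I_\ell}=\mathbf r$ and $\|\mathbf z'\|_2^2\le C\|\mathbf r\|_2^2/d_\ell$. Put

$$\mathbf g_\ell:=\mathbf z+\mathbf z',\qquad\mathbf v_\ell:=\mathbf v_{\ell-1}-\mathbf g_\ell.$$

Then $\mathbf v_\ell$ is annihilated by the rows in $I_\ell$. We stop the construction if the certificate is missing, if the current group fails Theorem 2.1, or if $\|\mathbf v_{\ell-1}\|_2^2>7s$. In that case all remaining $\mathbf g_\ell$ are set to zero.

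The vector $\mathbf v_{\ell-1}$ is supported on $\mathcal C_0$, the first $\ell-1$ groups, and the pivot columns of $I_{\ell-1}\setminus O$. Given $\mathcal G$, it depends only on the entries in these columns and in the rows $I_{\ell-1}$. None of these columns contains a pivot of a row in $J_\ell$. Hence, given the construction so far, each $y_i$ has second moment at most $7s$. Since $Y_i>\Lambda_{\ell-1}$ on $J_\ell$, it follows that

$$\mathbf E(\|\mathbf z\|_2^2\mid\mathcal G)\le7d_\ell\,\Lambda_{\ell-1}^{-2/q}.$$

Let $A^\circ$ be the matrix $A$ with its pivots replaced by zero. The pivots cancel $y_i$ exactly for $i\in J_\ell\setminus O$, so

$$\mathbf r=\mathbf y_{J_\ell\cap O}-(A^\circ\mathbf z)_{I_\ell}.$$

The pivot columns of $J_\ell\setminus O$ in $A^\circ$ have not been used so far. Given $\mathcal G$, they are thus independent of $\mathbf y$ and $\mathbf z$. This gives

$$\mathbf E(\|\mathbf r\|_2^2\mid\mathcal G)\le7s\,|J_\ell\cap O|+d_\ell\,\mathbf E(\|\mathbf z\|_2^2\mid\mathcal G).$$

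In view of (9), we arrive at

$$\mathbf E(\|\mathbf g_\ell\|_2^2\mid\mathbf M)\le C\Big(\frac{d_\ell}{\Lambda_\ell^{2/q}}+\frac{sm}N\Big).\tag{12}$$

The vector $\mathbf g_\ell$ has at most $(C_0+1)d_\ell$ nonzero entries. The inequalities of Hölder and Jensen therefore yield

$$\mathbf E(\|\mathbf g_\ell\|_q^q\mid\mathbf M)\le C\Big(\frac{d_\ell}{\Lambda_\ell}+d_\ell^{1-q/2}\Big(\frac{sm}N\Big)^{q/2}\Big).\tag{13}$$

*Step 4: summation.* By (11), the first terms in (12) and (13) sum over $\ell$ to $o(s)$ in expectation. By (5), the second terms are at most $sN^{2/p-1}\ln N$ and $CsN^{q/p-q/2}\ln N$, respectively. Since $p>2$ and $\ell_*=O(\ln N)$, they also sum to $o(s)$. Thus

$$\sum_\ell\|\mathbf g_\ell\|_2^2=o_P(s),\qquad\sum_\ell\|\mathbf g_\ell\|_q^q=o_P(s).$$

The vectors $\mathbf v_0,\mathbf g_1,\mathbf g_2,\dots$ have disjoint supports, so $\|\mathbf v_\ell\|_2^2\le6s+o_P(s)$ uniformly in $\ell$. With probability tending to one, the construction is never stopped. It then gives

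$$A\mathbf x=A\Big(\mathbf w+\sum_\ell\mathbf g_\ell\Big),\qquad\Big\|\mathbf w+\sum_\ell\mathbf g_\ell\Big\|_q^q\le\frac s2+o_P(s).$$

Since $\|\mathbf x\|_q^q\ge s$, the vector $\mathbf x$ is not a solution of (P$_q$) with probability tending to one. ■

This completes the proof of Theorem 1.1.

## 6 The Optimal Classes of Distributions

**Proof of Theorem 1.2.** Under condition 1, all moments are finite and $\psi$ is bounded. Hence $W(s,N)\ge c$, and Theorem 1.1(a) gives condition 2. Condition 3 follows after enlarging $C$.

Suppose that condition 1 fails, and fix any $C>0$. There is a sequence $u\to\infty$ along which $u^{-q}\ln(1/T(u))\to0$. Choose $R\ge1$ with $\mathbf P(|\xi|\le R)\ge e^{-1/(4C)}$, and set

$$m:=\lfloor u^q/(4R^q)\rfloor,\qquad N:=\lfloor e^{m/C-1}\rfloor.$$

Then $m\ge C\ln(eN)$, and eventually $T(u)\ge e^{-m/(4C)}$.

Say that a column has type $0$ if all its entries are bounded by $R$. Say that it has type $i\ge1$ if its $i$-th entry has modulus at least $u$ and the others are bounded by $R$. Each type has probability at least $e^{-m/(2C)}$, so all $m+1$ types occur with probability tending to one.

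Form a square matrix $B$ from columns of types $1,\dots,m$. For all $\mathbf z$,

$$\|B\mathbf z\|_q^q\ge(u^q-mR^q)\|\mathbf z\|_q^q\ge3mR^q\|\mathbf z\|_q^q.$$

Thus $B$ is invertible, and a column of type $0$ equals $B\mathbf z$ with $\|\mathbf z\|_q^q\le1/3$. The corresponding coordinate vector is not recovered, so condition 3 fails. ■

**Proof of Theorem 1.3.** In this proof, no constant depends on $q$.

*Sufficiency.* We may assume $\theta\le1$. For $q$ bounded away from zero, condition 2 follows from Theorem 1.2 with exponent one and from monotonicity in $q$ [7]. We therefore take $q\le q_0$, where $q_0\le1/2$ is small.

For $\mathbf h\neq0$ and $0<\epsilon<1$, a row $\mathbf a$ satisfies

$$\mathbf P(|\langle\mathbf a,\mathbf h\rangle|\le\epsilon\|\mathbf h\|_2)\le C\epsilon^{\theta/2}.$$

If $\|\mathbf h\|_\infty\ge\sqrt\epsilon\,\|\mathbf h\|_2$, this follows by conditioning on all entries except the one with the largest coefficient. Otherwise it follows from the Berry–Esseen theorem.

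Take $\epsilon=2^{-1/q}$. The probability that at least half of the rows fall in this small ball is at most $2^m(C2^{-\theta/(2q)})^{m/2}$. For every large vector $\mathbf h$ in the sense of Section 3, this gives

$$\mathbf P\big(\|A\mathbf h\|_q^q<ms^{q/2}/8\big)\le e^{-cm/q}.$$

Next let $\mathbf u$ be flat, and put $X:=|\langle\mathbf a,\mathbf u\rangle|/\sqrt t$. Since $\xi$ is pre-Gaussian, $\mathbf Ee^{\lambda X}\le C$ for some $\lambda\in(0,1]$ depending only on $\xi$. With $R:=\lambda^{-2}$, concavity gives $X^q\le R^q+qR^{q-1}X\le R+q\lambda X$. Hence $\mathbf E\exp(X^q/q)\le Ce^{R/q}$. For a suitable constant $\beta$, Markov's inequality yields

$$\mathbf P\big(\|A\mathbf u\|_q^q>\beta mt^{q/2}\big)\le e^{-m/q}.$$

We apply Theorem 4.1 with a fixed $K>(48\beta)^2$. By (4), recovery fails with probability at most $\exp\big(Cs(1/q+\ln(eN/s))-cm/q\big)$. This proves condition 2.

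*Necessity.* Assume condition 2 with constant $C$. Theorem 1.2 with $q=1$ shows that $\xi$ is pre-Gaussian. Suppose that no Hölder estimate holds. For each small $\theta>0$, there is then an interval $I$ of length $\epsilon>0$ with $\mathbf P(\xi\in I)\ge\epsilon^\theta/\theta$. In particular $\epsilon^\theta\le\theta$. Set

$$m:=\lceil6C\rceil,\qquad N:=\lfloor\epsilon^{-2\theta m}\rfloor,\qquad q:=\frac1{2\theta m\ln(1/\epsilon)}.$$

As $\theta\to0$, we have $q\to0$ and $\epsilon^q=e^{-1/(2\theta m)}\to0$. Since $q\ln N\le1$, condition 2 applies with $s=2$.

On the other hand, $N\,\mathbf P(\xi\in I)^m\to\infty$. With probability tending to one, two columns $j\ne j'$ have all their entries in $I$, so that $\|A(\mathbf e_j-\mathbf e_{j'})\|_2\le\sqrt m\,\epsilon$. Apply Theorem 2.1 to a large fixed number $n_0$ of columns. With probability at least $3/4-o(1)$, we find $\mathbf z$ such that

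$$A\mathbf z=A(\mathbf e_j-\mathbf e_{j'}),\qquad\|\mathbf z\|_q^q\le n_0(C'\sqrt m\,\epsilon)^q\to0.$$

Then $\mathbf e_j-\mathbf e_{j'}$ is not recovered, which contradicts condition 2. ■

**Remark 6.1** In the first line of the table, $\psi$ is bounded. For the other two lines, define $u_x$ by $T(u_x)=1/x$, and let $M$ be the largest modulus in a row. On the support of $|\xi|$, the function $\psi$ is comparable to an increasing function. For $1\le x\le N/2$, we have

$$\mathbf P(M\le u_N)\ge\tfrac14,\qquad\mathbf P(M\le u_{N/x})\le e^{-x},\qquad\psi(u_{N/x})\ge cx^{-C}\psi(u_N).$$

Hence $1/W(s,N)\asymp1+s^{-q/2}u_N^q/\ln(eN)$. The second term matters only if $s\le u_N^2$, in which case $\ln(eN/s)\asymp\ln(eN)$. For these laws, we conclude that

$$m_q(s,N)\asymp s\ln(eN/s)+s^{1-q/2}u_N^q.\tag{14}$$

**Remark 6.2** Formula (14), with $u_N$ the median of $M$, can fail even when all moments are finite. Let $b_1=1$ and $b_{k+1}=e^{b_k}$. Let $|\xi|=b_k^{2/q}$ with probability $e^{-b_k}$, and let $\xi=0$ otherwise. Then $\psi(b_k^{2/q})\asymp b_k$. Take $s=2$. For both choices of $N$ below, $M^q=b_k^2$ with probability tending to one, so (14) would predict the order $b_k^2$.

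- If $N=\lceil e^{b_k^2}\rceil$, then $W\asymp1/b_k$, and the true order is $b_k^3$. Columns with many large entries are responsible for the excess.
- If $N=\lceil\frac12e^{b_k}\ln b_k\rceil$, a row misses the level $b_k^{2/q}$ with probability of order $b_k^{-1/2}$. Then $W\asymp b_k^{-1/2}/\ln b_k$, and the true order is $b_k^{3/2}\ln b_k$. Here a vanishing fraction of the rows accounts for the recovery.

## References

[1] Chartrand, R. and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Problems, 24 (2008), 035020.

[2] Dirksen, S., G. Lecué, and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[3] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, preprint, August 7, 2009.

[4] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, Studia Math., 200 (2010), 91–102.

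[5] Foucart, S., A. Pajor, H. Rauhut, and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity, 26 (2010), 629–640.

[6] Gordon, Y. and N. J. Kalton, Local structure theory for quasi-normed spaces, Bull. Sci. Math., 118 (1994), 441–453.

[7] Gribonval, R. and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal., 22 (2007), 335–355.

[8] Lecué, G. and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc., 19 (2017), 881–904.

[9] Mendelson, S., Column normalization of a random measurement matrix, arXiv:1702.06278.
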